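# The Complexity of Projecting onto the Feasible Set of the 1-Laplacian Cheeger Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang's 1-Laplacian formulation of the Cheeger cut problem minimizes the total variation over a non-convex set $\pi$, and Zhu's alternating direction method of multipliers (ADMM) requires a Euclidean projection onto $\pi$ in every iteration. We determine the complexity of this projection for simple unweighted graphs with $m$ edges and rational vectors written in binary. Although $\pi$ depends only on the vertex degrees, which are small integers, the projection is NP-hard. This holds even for trees, where a Cheeger cut can be found in linear time. Up to factors polynomial in the input length, the projection can be computed exactly in time $2^{O(\sqrt m)}$, and within a factor $1+\varepsilon$ in distance in time $(1/\varepsilon)^{O(1)}$. Under the Exponential Time Hypothesis, these bounds cannot be improved to $2^{o(\sqrt m)}$ and $(1/\varepsilon)^{o(1)}$, again even for trees. The lower bounds use vectors with many digits and rest on separation bounds for sums of square roots. We also show that both projection procedures proposed with the ADMM can exceed the optimal distance by a factor $\sqrt m/2$.

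**AMS subject classifications:** 05C85, 65K10, 68Q17

**Key words:** Cheeger cuts, 1-Laplacian of graphs, non-convex projection, Exponential Time Hypothesis, sums of square roots.

---

## 1. Introduction

Many clustering tasks ask for a division of a graph into two parts that are both substantial and only weakly linked. The Cheeger cut makes this precise by minimizing the ratio of the number of cut edges to the volume of the smaller part. Since this problem is NP-hard, continuous formulations of it have received much attention. Chang [4] showed that its optimal value is the minimum of the total variation over a set $\pi$, which consists of the points of a degree-weighted $\ell^1$-sphere that have zero as a weighted median. Algorithms based on this and related formulations include cell descent and inverse power methods [5, 16].

Recently, Zhu [18] applied the alternating direction method of multipliers (ADMM) to Chang's problem. Two of the three sub-problems are routine. The third is the Euclidean projection onto $\pi$, to which most of the theorems in [18] are devoted. Two procedures are given there. One enumerates subsets of vertices and may take exponential time, and the other is a greedy shortcut with no guarantee. It is natural to ask whether some procedure can be both exact and fast.

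The shortcut is motivated in [18] by the NP-hardness of Subset Sum, but no reduction is given, and the resemblance does not decide the question. The numbers being summed are vertex degrees. They are smaller than the number of vertices, and for such weights Subset Sum and Knapsack are solvable in polynomial time.

The known results on related projections also leave the question open. Each of the two constraints defining $\pi$ is easy on its own. The weighted $\ell^1$ constraint is treated in [15, 18]. The median constraint is a pair of weighted sparsity constraints of the kind studied in [11, 14], and it leads to two knapsack problems with small weights. For equal weights, Kyrillidis *et al.* [13] proved that a sparsity constraint and a simplex constraint can be handled together by sorting, and Beck and Hallak [2] extended this to other symmetric sets. The hardness of cosparse projection [17] uses a matrix that is part of the input, whereas $\pi$ is determined by a degree sequence.

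In this paper, we prove that the projection onto $\pi$ is nevertheless NP-hard, already for trees (Theorem 3.1). Thus a single exact iteration of the ADMM is hard on graphs for which the Cheeger problem is elementary. We then determine how far the procedures of [18] can be improved. In the table below, the graph has $n$ vertices and $m$ edges, factors polynomial in the input length are omitted, and the last column assumes the Exponential Time Hypothesis (ETH).

| Task | Achievable time (Section 4) | Impossible time (Theorem 3.2) |
|---|---|---|
| Exact projection | $2^{O(\sqrt m)}$ | $2^{o(\sqrt m)}$, even for trees |
| Exact projection | $3^n$ | $2^{o(n)}$, even for bipartite graphs |
| Exact projection, data with common denominator $q$ | $q^{O(1)}$ | $q^{o(1)}$, even for trees |
| Distance within a factor $1+\varepsilon$ | $(1/\varepsilon)^{O(1)}$ | $(1/\varepsilon)^{o(1)}$, even for trees |

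Since the degrees cannot store large numbers, our reduction works with their square roots. We project a vector whose relevant entries are nearly proportional to the square roots of the degrees. The knapsack part of the problem then has exponentially many optimal solutions, and the $\ell^1$ constraint must choose among them. By the linear independence of square roots, this single constraint acts as many separate equations, each of which leaves one binary choice. A Subset Sum instance is then written into the low-order digits of the vector. The quantitative forms of independence that we need follow ideas of Cheng [7] and of Kayal and Saha [12].

Section 2 recalls the formulation and the projection problem. Section 3 contains the lower bounds and Section 4 the matching algorithms. Section 5 tests the procedures of [18] on stars, and Section 6 concludes.

## 2. Review of the Cheeger problem and the projection sub-problem

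Throughout, $G=(V,E)$ is a connected simple unweighted graph with $n\ge2$ vertices, $m$ edges and degrees $d_i$. Write
$$\mathrm{Vol}(S)=\sum_{i\in S}d_i,\qquad Q=\sum_{i\in V}d_i^2,\qquad D^\pm(x)=\{i\in V:\pm x_i>0\},$$
so that $\mathrm{Vol}(V)=2m$. The Cheeger constant $h(G)$ is the minimum of $|\partial S|/\min\{\mathrm{Vol}(S),\mathrm{Vol}(S^c)\}$ over nonempty proper subsets $S$, where $\partial S$ is the set of edges between $S$ and $S^c$. In the form given in [5, Lemma 2], Chang's feasible set is
$$\pi=\Big\{x\in\mathbb R^n:\ \sum_{i\in V}d_i|x_i|=1,\ \ \mathrm{Vol}(D^+(x))\le m,\ \ \mathrm{Vol}(D^-(x))\le m\Big\}.\tag{2.1}$$
We denote the set of its nonnegative points by $\pi_+$, the Euclidean norm by $\|\cdot\|$, and the oriented incidence matrix of $G$ by $B$.

**Theorem 2.1** ([4, Theorems 5.12 and 5.15]). *One has $h(G)=\min\{\|Bx\|_1:x\in\pi\}$.*

The ADMM of [18] introduces the constraints $y=Bx$ and $x=z$, with multipliers $\lambda_1,\lambda_2$ and penalties $r_1,r_2>0$. It obtains $x^{k+1}$ from
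$$(r_1B^TB+r_2I_n)x^{k+1}=r_1B^T(y^k+\lambda_1^k)+r_2(z^k-\lambda_2^k)\tag{2.2}$$
and $y^{k+1}$ by soft thresholding. Then $z^{k+1}$ is a solution of
$$\min\ \|z-b\|\qquad\text{s.t.}\quad z\in\pi,\tag{2.3}$$
with $b=x^{k+1}+\lambda_2^k$.

We study (2.3) for $b\in\mathbb Q^n$ in the Turing model. The total binary length of the edge list and of $b$ is denoted by $L$. A *$(1+\varepsilon)$-projection* is a point $z\in\pi$ with $\|z-b\|\le(1+\varepsilon)\,\mathrm{dist}(b,\pi)$, where we take $1/\varepsilon$ to be a positive integer.

A solution is determined by its signs, as in [18, Theorem 3.1].

**Lemma 2.1.** *Let $z$ solve (2.3), with support $\omega$ and signs $\chi_i=\mathrm{sign}(z_i)$. Then*
$$z_i=b_i+\chi_id_i\,\frac{1-\sum_{j\in\omega}\chi_jd_jb_j}{\sum_{j\in\omega}d_j^2},\qquad i\in\omega.\tag{2.4}$$
*In particular, $z$ is rational and has length polynomial in $L$.*

*Proof.* Consider the affine space of vectors $x$ supported in $\omega$ with $\sum_{i\in\omega}\chi_id_ix_i=1$. A neighborhood of $z$ in this space lies in $\pi$. Hence $z$ is the orthogonal projection of $b$ onto the space, which is (2.4). $\square$

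An instance of Subset Sum consists of positive integers $w_1,\dots,w_K,W$, and it is *solvable* if $\sum_{j\in J}w_j=W$ for some $J\subset\{1,\dots,K\}$. We assume that $K\ge2$ and $W\le\bar w:=\sum_jw_j$. ETH asserts that, for some $c>0$, no deterministic algorithm decides 3-SAT with $N$ variables in time $O(2^{cN})$. We use the following standard facts.

**Theorem 2.2** ([8, Section 34.5.5], [10]). *Subset Sum is NP-complete. Under ETH, there is $c_0>0$ such that its instances with all $w_j<4^K$ cannot be decided in time $O(2^{c_0K})$.*

The second statement combines the sparsification lemma of [10] with the reduction in [8], which turns $N$ variables and $M$ clauses into $2(N+M)$ numbers of at most $N+M$ decimal digits.

## 3. Lower bounds for the projection sub-problem

The reduction is built on a known pair of identities (see the tables in [6]):
$$\begin{aligned}37^2+62^2&=21^2+26^2+64^2=5213=:\sigma,\\ 37^3+62^3&=21^3+26^3+64^3=288981=:\tau.\end{aligned}\tag{3.1}$$
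Put $A_1=\{37,62\}$, $A_0=\{21,26,64\}$ and $A=A_0\cup A_1$.

**Lemma 3.1.** *The only subsets of $A$ whose cubes sum to $\tau$ are $A_0$ and $A_1$.*

*Proof.* The five cubes are $9261$, $17576$, $50653$, $238328$ and $262144$. Exactly one of the two largest must be used. The remainder is then $50653$ or $26837$, and each of these is a subset sum of the three smallest cubes in exactly one way. $\square$

### 3.1. Separating systems

We shall use $K$ scaled copies of $A$. The next definition lists what is required of the scales.

**Definition 3.1.** *A separating system of order $K$ consists of even positive integers $s_1,\dots,s_K$, positive integers $g_1,\dots,g_K$, and the reciprocal $\gamma$ of a positive integer, such that for all $u,v\in\mathbb Z^K$ with $\|u\|_\infty,\|v\|_\infty\le\tau$,*
$$\sum_js_ju_j\le0\quad\Longrightarrow\quad\sum_jg_ju_j\le0,\tag{3.2}$$
$$v\ne0\quad\Longrightarrow\quad\Big|\sum_jv_js_j\sqrt{g_j}\Big|\ge\gamma.\tag{3.3}$$

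The numbers $s_j$ will govern the size of the graph, and $\gamma$ the precision of the vector. We give three trade-offs between them. The first keeps both polynomial by expanding the square roots around a large integer, as Kayal and Saha [12] do for polynomial radicands.

**Lemma 3.2.** *In time polynomial in $K$ one can compute a separating system with $s_j=O(K^2)$.*

*Proof.* Set
$$M=\tau K^2+1,\quad s_j=2(M+j),\quad C=\tau s_K,\quad\theta=C(4K)^{K+1},\quad g_j=\theta+j,\quad\gamma=(4\theta)^{-K}.$$
For (3.2), let $U_0=\sum_ju_j$ and $U_1=\sum_jju_j$, so that $|U_1|<M\le\theta$. If $MU_0+U_1\le0$, then either $U_0\le-1$, or $U_0=0$ and $U_1\le0$. In both cases $\theta U_0+U_1\le0$.

For (3.3), consider the integers $\mu_l=\sum_jv_js_jj^l$ for $l\ge0$. They satisfy $|\mu_l|\le CK^{l+1}$. Since the Vandermonde matrix is invertible, the first index $k$ with $\mu_k\ne0$ is at most $K-1$. The binomial series gives
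$$\sum_jv_js_j\sqrt{\theta+j}=\sqrt\theta\,\sum_{l\ge k}\binom{1/2}{l}\mu_l\theta^{-l}.$$
Here $4^{-l}\le|\binom{1/2}{l}|\le1$. The lower bound holds because $4^l|\binom{1/2}{l}|$ is twice a Catalan number for $l\ge1$. The term $l=k$ of the series therefore has modulus at least $(4\theta)^{-k}$, while the later terms contribute at most
$$2CK\Big(\frac K\theta\Big)^{k+1}=\frac{2CK^2(4K)^k}{\theta}\,(4\theta)^{-k}\le\frac18(4\theta)^{-k}.$$
The whole expression has modulus at least $\frac78(4\theta)^{-k}\ge\gamma$. $\square$

The other two systems use Cheng's observation [7] that radicands built from few primes lie in a number field of small degree.

**Lemma 3.3.** *There are separating systems with $s_j=2g_j$, computable in time polynomial in their length, of each of the following types:*

1. *$g_j\le2K$ and $\log(1/\gamma)=2^{O(K/\log K)}$;*
2. *$g_j=2^{O(\sqrt K)}$ and $\log(1/\gamma)=O(K)$.*

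*Proof.* Condition (3.2) is trivial when $s_j=2g_j$. Suppose that all $\sqrt{g_j}$ lie in the field generated by the square roots of $\ell$ primes, and put $H=\tau\sum_js_jg_j$. Then $\alpha=\sum_jv_js_j\sqrt{g_j}$ is an algebraic integer of degree at most $2^\ell$. Its conjugates arise by changing signs of square roots, so they have modulus at most $H$. If $\alpha\ne0$, their product is a nonzero integer, and hence
$$|\alpha|\ge\gamma:=H^{-2^\ell}.$$
It remains to ensure that $\alpha\ne0$ for $v\ne0$. We use the fact that square roots of distinct squarefree positive integers are linearly independent over $\mathbb Q$ [3].

For type 1, note that $\sum_pp^{-2}<1/2$, where the sum is over primes. Thus at least $K$ of the integers up to $2K$ are squarefree, and we take $K$ of them as the $g_j$. Then $\alpha\ne0$ and $H=O(K^3)$. Chebyshev's bound on the number of primes [1] gives $\ell=O(K/\log K)$.

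For type 2, choose $\ell$ so that $N=2^\ell$ lies in $[\sqrt K,2\sqrt K)$. The product $P$ of the first $\ell$ primes has $N$ divisors, all squarefree, and $\log P=O(\ell^2)$ by Bertrand's postulate. Assign to the indices $j$ distinct pairs $(c,i)$ with $c\mid P$ and $0\le i<N$, and let $g_j=10^{4i}c$. With $v_{c,i}=0$ for unused pairs,
$$\alpha=\sum_{c\mid P}2c\sqrt c\,\sum_{i=0}^{N-1}v_{c,i}10^{6i}.$$
As $\tau<10^6$, an inner sum vanishes only if all its coefficients do, so $\alpha\ne0$. Finally, the $g_j$ and $H$ are $2^{O(N)}$, whence $\log(1/\gamma)=N\log H=O(K)$. $\square$

### 3.2. An estimate for the distance

It is convenient to work with a dilate $T\pi$, where $T>0$, and to normalize at the end. For $\omega\subset V$ define
$$\Phi(\omega;b,T)=\bigg(\sum_{i\notin\omega}b_i^2+\frac1Q\Big(T-\sum_{i\in\omega}d_ib_i\Big)^2\bigg)^{1/2}.\tag{3.4}$$

**Lemma 3.4.** *Let $b\ge0$ and $T>0$.*

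1. *If $z\in T\pi$, then $\|z-b\|\ge\Phi(D^+(z);b,T)$.*
2. *If $\mathrm{Vol}(\omega)\le m$ and $\sum_{i\in\omega}d_ib_i=T$, then $\mathrm{dist}(b,T\pi_+)\le\Phi(\omega;b,T)$.*
3. *For all $\omega,b',T'$, one has $|\Phi(\omega;b,T)-\Phi(\omega;b',T')|\le\|b-b'\|+|T-T'|$.*

*Proof.* For the first claim, let $\omega=D^+(z)$, and put $y_i=z_i-b_i$ on $\omega$ and $y_i=|z_i|$ elsewhere. Outside $\omega$ we have $z_i\le0\le b_i$, so $(z_i-b_i)^2\ge b_i^2+y_i^2$. Hence
$$\|z-b\|^2\ge\sum_{i\notin\omega}b_i^2+\|y\|^2.$$
Since $\sum_id_iy_i=T-\sum_{i\in\omega}d_ib_i$, the claim follows from the Cauchy–Schwarz inequality.

For the second claim, take the vector that equals $b$ on $\omega$ and vanishes elsewhere. For the third, observe that $\Phi$ is the Euclidean norm of a linear function of $(b,T)$, whose restrictions to $b$ and to $T$ both have operator norm at most one. $\square$

### 3.3. The reduction from Subset Sum

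Fix a separating system and let $U=\{1,\dots,K\}\times A$. We need a graph whose vertex set is a disjoint union $U\cup F\cup Z$, with
$$d_{(j,a)}=s_ja^2\quad\text{for }(j,a)\in U,\qquad\mathrm{Vol}(F)=\mathrm{Vol}(Z)>0.\tag{3.5}$$
Either of the following constructions provides one.

* **The tree.** Join the vertices of $U$ in a path, and attach leaves until each has its prescribed degree. The number of leaves is $\mathrm{Vol}(U)-2(5K-1)$, which is even. Put half of them in $F$ and half in $Z$.
* **The bipartite graph.** Let $F$ and $Z$ be ordered sets, each of size $\frac12\max_{i\in U}d_i$. Join each $i\in U$ to the first $d_i/2$ vertices of $F$ and the first $d_i/2$ vertices of $Z$. This graph has $n=5K+64^2\max_js_j$ vertices.

Both graphs are simple and connected, and both have $m\le\mathrm{Vol}(U)=2\sigma\sum_js_j$. By (3.5),
$$m=\mathrm{Vol}(F)+\sigma\sum_js_j.\tag{3.6}$$

Put $R=(\sigma\sum_jg_j)^{1/2}$, so that $R^2$ is an integer, and define
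$$b^0_{(j,a)}=a\sqrt{g_j},\qquad b^0_i=R^2\ \ (i\in F),\qquad b^0_i=0\ \ (i\in Z),$$
$$T^0=R^2\,\mathrm{Vol}(F)+\tau\sum_js_j\sqrt{g_j}.$$
For $J\subset\{1,\dots,K\}$ let
$$\omega_J=F\cup(J\times A_1)\cup(J^c\times A_0).$$
By (3.1) and (3.6), each of these $2^K$ sets has volume $m$ and satisfies $\Phi(\omega_J;b^0,T^0)=R$. The next lemma shows that every other admissible set is worse by a definite amount.

**Lemma 3.5.** *If $\mathrm{Vol}(\omega)\le m$ and $\omega$ is not one of the sets $\omega_J$, then*
$$\Phi(\omega;b^0,T^0)^2\ge R^2+\gamma^2/Q.$$

*Proof.* If $\omega$ misses a vertex of $F$, then $\Phi^2\ge R^4\ge R^2+1$. Assume therefore that $F\subset\omega$, and set
$$u_j=\sum_{a:(j,a)\in\omega}a^2-\sigma,\qquad v_j=\sum_{a:(j,a)\in\omega}a^3-\tau.$$
These integers have modulus at most $\tau$. By (3.6), $\mathrm{Vol}(\omega)\ge m+\sum_js_ju_j$, and so $\sum_js_ju_j\le0$. Condition (3.2) gives
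$$\sum_{i\notin\omega}(b_i^0)^2=\sum_jg_j(\sigma-u_j)\ge R^2.$$
If $v=0$, then $\omega$ contains some $\omega_J$ by Lemma 3.1, and $\omega=\omega_J$ because $\mathrm{Vol}(\omega_J)=m$. Thus $v\ne0$, and (3.3) gives
$$\Big|T^0-\sum_{i\in\omega}d_ib_i^0\Big|=\Big|\sum_jv_js_j\sqrt{g_j}\Big|\ge\gamma.$$
Substituting both estimates in (3.4) proves the lemma. $\square$

We now insert the numbers $w_j$. The second term of (3.4) responds to a perturbation only at second order, so we keep the first term exactly constant on the sets $\omega_J$. This is done by rotating pairs of coordinates.

**Lemma 3.6.** *Let a Subset Sum instance with $K$ numbers, a separating system of order $K$, and one of the two graphs above be given. Put $\Lambda=\log_2(QR^2\bar w/\gamma)$. In time polynomial in $m+\Lambda$ one can compute a rational vector $\hat b\in(0,1)^n$, a rational $\rho>0$, and the reciprocal $\varepsilon_0$ of a positive integer, such that*
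$$\begin{aligned}\mathrm{dist}(\hat b,\pi_+)&\le\rho&&\text{if the instance is solvable},\\ \mathrm{dist}(\hat b,\pi)&>(1+\varepsilon_0)\rho&&\text{otherwise}.\end{aligned}\tag{3.7}$$
*Both $1/\varepsilon_0$ and a common denominator of $\hat b$ are $2^{O(\Lambda)}$.*

*Proof.* Consider the rotated pair
$$p(\varphi)=(37\cos\varphi-62\sin\varphi,\ 62\cos\varphi+37\sin\varphi).$$
It satisfies $\|p(\varphi)\|^2=\sigma$ and
$$f(\varphi):=37^2p_1(\varphi)+62^2p_2(\varphi)=\tau\cos\varphi+57350\sin\varphi.$$
On $[0,1/100]$ we have $f'\ge50000$ and $p>0$. Thus for each $\xi\in[0,1]$ there is a unique $\varphi$ in this interval with $f(\varphi)=\tau+\xi$, and it satisfies $\|p(\varphi)-p(0)\|\le\sqrt\sigma\,\xi/50000\le\xi$.

Set
$$\eta=\frac{\gamma^2}{12QR^2\bar w},\qquad\kappa=\frac{\eta^2}{3QR^2},\qquad\xi_j=\frac{\eta w_j}{s_j\sqrt{g_j}}\in[0,1],$$
and let $f(\varphi_j)=\tau+\xi_j$. Obtain $b$ from $b^0$ by replacing the entries at $(j,37)$ and $(j,62)$ with $\sqrt{g_j}\,p(\varphi_j)$ for every $j$, and let $T=T^0+\eta W$. Then
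$$\|b-b^0\|+|T-T^0|\le2\eta\bar w.\tag{3.8}$$
On $\{j\}\times A_1$, the sum of $b_i^2$ is unchanged and the sum of $d_ib_i$ has grown by $\eta w_j$. Consequently
$$\Phi(\omega_J;b,T)^2=R^2+\frac{\eta^2}{Q}\Big(W-\sum_{j\in J}w_j\Big)^2.\tag{3.9}$$

If $J$ solves the instance, then $\sum_{i\in\omega_J}d_ib_i=T$, and Lemma 3.4(2) yields $\mathrm{dist}(b,T\pi_+)\le R$.

Suppose that the instance is not solvable. We use the inequality $\sqrt{R^2+x}\ge R+x/(3R^2)$, valid for $0\le x\le1\le R$. By (3.9), $\Phi(\omega_J;b,T)\ge R+\kappa$ for all $J$. For any other $\omega$ of volume at most $m$, Lemmas 3.5 and 3.4(3) together with (3.8) give
$$\Phi(\omega;b,T)\ge R+\frac{\gamma^2}{3QR^2}-2\eta\bar w=R+\frac{\gamma^2}{6QR^2}\ge R+\kappa.$$
Hence $\mathrm{dist}(b,T\pi)\ge R+\kappa$ by Lemma 3.4(1).

It remains to normalize and round. The entries of $b$ lie in $[0,R^2]$, and $R^2<T\le mR^2+1$. We can therefore choose a dyadic vector $\hat b\in(0,1)^n$ and a dyadic number $\rho$, with $O(\Lambda)$ bits per entry, such that
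$$\|T\hat b-b\|\le\frac\kappa8,\qquad R+\frac\kappa8\le T\rho\le R+\frac\kappa4.$$
This requires only $O(\Lambda)$ bits of the square roots and of the $\varphi_j$. The latter are found by bisection, so the computation takes polynomial time.

Let $\varepsilon_0=\kappa/(4R^2)$. The distance to a set is 1-Lipschitz. In the solvable case we get $T\,\mathrm{dist}(\hat b,\pi_+)\le R+\kappa/8\le T\rho$. In the other case,
$$T\,\mathrm{dist}(\hat b,\pi)\ge R+\frac{7\kappa}8>R+\frac\kappa4+2R\varepsilon_0\ge(1+\varepsilon_0)T\rho.$$
This proves (3.7). $\square$

### 3.4. Hardness of the projection

Given any $(1+\varepsilon_0)$-projection $z$ of $\hat b$, and in particular an exact one, we decide the Subset Sum instance by comparing the rational numbers $\|z-\hat b\|^2$ and $(1+\varepsilon_0)^2\rho^2$. The three separating systems now give the main results.

**Theorem 3.1.** *Problem (2.3) is NP-hard, even if $G$ is a tree and $b\in(0,1)^n$. Deciding whether $\mathrm{dist}(b,\pi)\le\rho$ for a given rational $\rho$ is NP-complete.*

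*Proof.* Apply Lemma 3.6 to the tree and the system of Lemma 3.2. Then $m=O(K^3)$, and $\Lambda$ is polynomial in the length of the Subset Sum instance. Membership in NP follows from Lemma 2.1. $\square$

The experiments in [18] start from $x^0\in(0,1)^n$, $y^0=Bx^0$, $z^0=x^0$ and zero multipliers. For such data (2.2) gives $x^1=x^0$, so $z^1$ is a projection of $x^0$. Hard inputs therefore do occur in the algorithm.

**Corollary 3.1.** *For any $r_1,r_2>0$, computing the first exact iterate of [18, Algorithm 3.1] from a given rational initial guess of this form is NP-hard, even for trees.*

By contrast, a tree always has a Cheeger cut consisting of one edge, so one can be found in linear time. To see this, root the tree at a vertex whose removal leaves components of volume at most $m$. Given a cut, let $S$ be the side avoiding the root. Each component of $S$ lies in the subtree below its own top edge, and that edge belongs to $\partial S$. The largest of these subtrees has volume between $\mathrm{Vol}(S)/|\partial S|$ and $m$, so it gives a cut that is at least as good.

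**Theorem 3.2.** *Assume ETH. There is $\delta>0$ such that no algorithm does any of the following:*

1. *solves (2.3) for all trees in time $2^{\delta\sqrt m}L^{O(1)}$;*
2. *solves (2.3) for all connected bipartite graphs in time $2^{\delta n}L^{O(1)}$;*
3. *solves (2.3) for all trees in time $q^\delta L^{O(1)}$, where $q$ is the least common denominator of $b$;*
4. *computes a $(1+\varepsilon)$-projection for all trees and all $\varepsilon$ in time $(1/\varepsilon)^\delta L^{O(1)}$.*

*Proof.* Start from a Subset Sum instance with all $w_j<4^K$, and apply Lemma 3.6.

For claims 1 and 2, use the system of type 1 in Lemma 3.3. Both graphs have $m=O(K^2)$, and the bipartite one has $n=O(K)$. Moreover, $\Lambda=2^{O(K/\log K)}$.

For claims 3 and 4, use the tree and the system of type 2. Now $m=2^{O(\sqrt K)}$ and $\Lambda=O(K)$, so $q$ and $1/\varepsilon_0$ are $2^{O(K)}$.

In every case, both $L$ and the time of the reduction are $2^{o(K)}$. An algorithm as in the statement would thus decide the instance in time $2^{C\delta K+o(K)}$, where $C$ is an absolute constant. For $\delta<c_0/C$ this contradicts Theorem 2.2. $\square$

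**Remark 3.1.** The vectors used for claims 1 and 2 have a subexponential but superpolynomial number of digits. For inputs of length polynomial in $m$, the same argument with Lemma 3.2 excludes time $2^{o(m^{1/3})}$.

**Remark 3.2.** By (3.7), the lower bounds also hold with $\pi_+$ in place of $\pi$. In particular, projection onto
$$\Big\{z\ge0:\ \sum_id_iz_i=1,\ \sum_{i:z_i\ne0}d_i\le k\Big\}$$
is NP-hard when the positive integers $d_i$ and $k$ are written in unary. The case $d_i\equiv1$ is the problem solved by sorting in [13].

## 4. Algorithms matching the lower bounds

In this section, we show that each part of Theorem 3.2 is optimal up to the value of $\delta$. The first algorithm applies the exchange argument of [13] within each degree class. Counting weighted supports by integer partitions also appears in [11].

**Theorem 4.1.** *Problem (2.3) can be solved in time $\min\{3^n,2^{O(\sqrt m)}\}\,L^{O(1)}$.*

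*Proof.* Order the vertices of each degree so that $b$ is nonincreasing. The set $\pi$ is invariant under permutations of vertices of equal degree. If $b_i\ge b_j$ and $z_i<z_j$, exchanging $z_i$ and $z_j$ does not increase $\|z-b\|$. Hence some solution $z$ is nonincreasing on every degree class.

For this solution, $D^+(z)$ consists of the first $k_a$ vertices of each degree $a$, and $D^-(z)$ of the last $l_a$, where $\sum_aak_a\le m$ and $\sum_aal_a\le m$. Each of the sequences $(k_a)$ and $(l_a)$ describes a partition of an integer in $[0,m]$. An integer $N\ge0$ has at most $\exp(2.6\sqrt N)$ partitions [1, Theorem 14.5]. Thus there are $2^{O(\sqrt m)}$ sign patterns of this kind, and of course at most $3^n$.

These patterns can be listed by backtracking in polynomial time per pattern, since every admissible partial choice extends by zeros. For each nonzero pattern, compute the vector (2.4) and discard it if it is not in $\pi$. By Lemma 2.1, the remaining vector closest to $b$ is a solution. $\square$

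The other two algorithms combine rounding with dynamic programming, in the manner of Ibarra and Kim [9]. For a positive integer $\nu$, let
$$\pi_\nu=\{z\in\pi:\ \nu d_iz_i\in\mathbb Z\ \text{for all }i\}.$$

**Lemma 4.1.** *Every point of $\pi$ is within distance $\sqrt n/\nu$ of $\pi_\nu$. For rational $\rho>0$, one can minimize $\|z-b\|$ over $\{z\in\pi_\nu:\|z-b\|_\infty\le\rho\}$, or find that this set is empty, in time polynomial in the lengths of the data and in $\nu\min\{\rho,1\}$.*

*Proof.* For $z\in\pi$, the numbers $\nu d_i|z_i|$ sum to $\nu$. Round those that are not integers up or down so as to preserve the sum, and keep the signs. Neither $D^+$ nor $D^-$ grows, and each coordinate moves by at most $1/\nu$. This proves the first claim.

For the second claim, write $k_i=\nu d_iz_i$. The conditions $|z_i-b_i|\le\rho$ and $|z_i|\le1$ confine the integer $k_i$ to an interval of length at most $2\nu d_i\min\{\rho,1\}$. Process the vertices one at a time. As the state, record the volumes of the positive and of the negative entries chosen so far, and the partial sum of the $|k_i|$. Keeping only volumes up to $m$ leaves at most
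$$(m+1)^2\big(4m\nu\min\{\rho,1\}+1\big)$$
states at each stage. For each state store the least partial sum of $(z_i-b_i)^2$. At the end, select the best state with $\sum_i|k_i|=\nu$. $\square$

**Theorem 4.2.** *A $(1+\varepsilon)$-projection can be computed in time polynomial in $L$ and $1/\varepsilon$. An exact projection can be computed in time polynomial in $L$ and the least common denominator $q$ of $b$.*

*Proof.* If $b\in\pi$, return $b$. Otherwise $\Delta=\mathrm{dist}(b,\pi)$ satisfies $2^{-L^{O(1)}}\le\Delta\le1+\|b\|_1$, where the lower bound comes from Lemma 2.1.

We maintain a number $\rho\ge\Delta$, starting with $\rho=1+\|b\|_1$. Apply Lemma 4.1 with radius $2\rho$ and $\nu=\lceil8n/(\varepsilon\rho)\rceil$. This takes polynomial time, because $\nu\min\{2\rho,1\}\le16n/\varepsilon+1$. Some point of $\pi_\nu$ is within $\Delta+\varepsilon\rho/8\le2\rho$ of $b$, so the point $z$ obtained satisfies
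$$\|z-b\|\le\Delta+\varepsilon\rho/8.$$
If $\|z-b\|\ge\rho/4$, then $\Delta\ge\rho/8$, and $z$ is a $(1+\varepsilon)$-projection. Otherwise $\Delta<\rho/4$, and we repeat with $\rho/4$ in place of $\rho$. By the bounds on $\Delta$, there are $L^{O(1)}$ repetitions.

For the exact algorithm, (2.4) shows that a solution with support $\omega$ lies in $\pi_\nu$ for $\nu=q\sum_{i\in\omega}d_i^2$. Apply Lemma 4.1 with radius $1+\|b\|_1$ for $\nu=q,2q,\dots,Qq$, and return the best point. Since $Q\le n^3$, this takes the stated time. $\square$

## 5. An example on stars

Both procedures in [18, Section 3.2] first project $b$ onto the sphere $\sum_id_i|x_i|=1$. They then set some coordinates to zero and project onto the resulting cell, keeping the signs of the other coordinates. In particular, they map every positive vector into $\pi_+$. A nearest point of $\pi$, however, may have to reverse a sign.

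**Theorem 5.1.** *Let $G$ be the star with $m$ edges, and let $b_i=1/(2m)$ for all $i$. Then every $z\in\pi_+$ satisfies*
$$\|z-b\|\ge\frac{\sqrt m}2\,\mathrm{dist}(b,\pi).$$

*Proof.* Reversing the sign of $b$ at the center gives a point of $\pi$, so $\mathrm{dist}(b,\pi)\le1/m$.

Let $z\in\pi_+$. The center has degree $m$, so $z$ vanishes either on all leaves or at the center. In the first case the leaves contribute $1/(4m)$ to $\|z-b\|^2$. In the second case the differences $z_i-b_i$ on the leaves sum to $1/2$, so they contribute at least $1/(4m)$. Thus $\|z-b\|\ge1/(2\sqrt m)$. $\square$

For $m\ge5$, this shows that even the exhaustive procedure of [18] does not always solve (2.3). Neither procedure has a bounded approximation ratio, in contrast with the algorithm of Theorem 4.2.

## 6. Conclusion

We have shown that the projection in the ADMM for Cheeger cuts cannot be made both exact and polynomial-time unless P = NP, even for unweighted trees. Up to factors polynomial in the input length, it can be computed exactly in time $2^{O(\sqrt m)}$ and approximated in time $(1/\varepsilon)^{O(1)}$, and under ETH both exponents have the optimal order. The difficulty lies in the precision of the data, since vectors with a polynomially bounded common denominator can be projected in polynomial time.

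These are worst-case results about one sub-problem. They do not tell whether more accurate projections lead the ADMM to better cuts. We also leave open whether the exponent $\sqrt m$ remains optimal for inputs of length polynomial in $m$.
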